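\documentclass[journal,onecolumn,a4paper,12pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Cs}{\mathcal{C}_{\mathrm{s}}}
\newcommand{\Cw}{\mathcal{C}_{\mathrm{w}}}
\newcommand{\GCF}{\Gamma_{\mathrm{CF}}}

\begin{document}

\title{Semantic Secrecy in the Multi-Way Untrusted Relay Channel:
Capacity Within a Constant Gap and at High SNR}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $L$ single-antenna users who exchange messages through an honest but
curious relay with any number of antennas. The Gaussian channels are real,
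reciprocal and known to all nodes, and all nodes have the same power
constraint. One multiple access phase is followed by $L-1$ broadcast phases,
and the messages must remain jointly secret from the relay. For this model,
Richter, Scheunert, Engelmann and Jorswieck obtained a weak secrecy rate with
compute-and-forward.

We show that the secrecy capacity region lies between two simplices with sum
rates $\Gamma-L/2$ and $\Gamma+r/2$. Here $r\le L$ is the rank of the channel
matrix and $\Gamma$ is an explicit minimum over the partitions of the users.
This determines the symmetric capacity within one bit for every channel and
every power. For every fixed channel, both gaps vanish as the power grows. The
inner bounds hold with semantic secrecy and the outer bounds with weak secrecy.
The inner region contains the earlier compute-and-forward rate, which can be
arbitrarily far from capacity even after power optimization. For a
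single-antenna relay we determine the sum capacity within $3/2$ bits for any
number of users.
\end{abstract}

\section{Introduction}

A wireless channel adds the signals of simultaneous transmitters.
Compute-and-forward \cite{NG} exploits this by letting a relay decode integer
combinations of lattice codewords. The technique is attractive when users have
to communicate through a common relay \cite{GYGP} that they do not trust,
because the relay can be useful without decoding any individual message.

Most results on such relays concern two users. He and Yener gave a
compress-and-forward scheme and an upper bound for one message protected by a
jammer \cite{HY10}, and later a lattice scheme with strong secrecy \cite{HY13}.
Zhang et al.\ let the relay reduce its observation modulo a lattice
\cite{ZFPP}. Ren et al.\ \cite{RGWG} used scaled compute-and-forward \cite{ZG}
and met the upper bound at high signal-to-noise ratio (SNR) when the
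destination is the jammer. Vatedka et al.\ \cite{VKT} and Hayashi et al.\
\cite{HWV} protect each of two messages separately while the relay learns
their sum. This is a weaker requirement than the joint secrecy studied here.

The closest work is that of Richter, Scheunert, Engelmann and Jorswieck
\cite{RSEJ}. They consider $L$ users and a multi-antenna relay with channel
matrix $H$. Their Theorem~1 states that a symmetric rate $R_s$ is achievable
with weak joint secrecy if
\begin{equation}\label{eq:old}
 LR_s\le\max\bigl\{0,\;LR_{\mathrm{CF}}-\tfrac12\log\det(I+PHH')\bigr\},
\end{equation}
where $R_{\mathrm{CF}}$ is the rate at which the relay can decode $L-1$
suitable integer combinations. They give no converse and leave stronger secrecy
open. To our knowledge, neither a better rate nor an approximation of the
capacity has been given for $L\ge3$.

In this work we determine the secrecy capacity region of that model within a
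constant gap for all channels and powers, and up to a vanishing gap for every
fixed channel at high SNR (Theorem~\ref{th:main}). Our inner bound contains
\eqref{eq:old} and holds with semantic secrecy. For a single-antenna relay we
obtain a gap in sum rate that does not grow with $L$ (Theorem~\ref{th:siso}).
We also find the secure degrees of freedom and the exact set of channels with
positive secrecy capacity.

Our starting point is that the messages form a group key that is hidden from
the relay. We use the omniscience method of Csisz\'ar and Narayan \cite{CN04},
in the partition form of Chan and Zheng \cite{CZ}. Key agreement over multiple
access channels with a free public link is treated in \cite{CN13,TW,GK}. We
remove the public discussion by fixing bin indices in advance, as in
\cite{YAG}. Two difficulties remain. First, the broadcast phases may be too
weak to carry a description of the relay's observation. We therefore forward
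only linear hashes of a noisy estimate. This combines ideas from
\cite{KM,ZFPP} with quantization at the noise level \cite{ADT}, and we show
that the resulting load always fits into $L-1$ phases. Second, the converse
involves a difference of entropies of non-Gaussian vectors. We control it with
a relative entropy inequality for sums with unequal covariance matrices. Our
results are limited to the protocol of \cite{RSEJ}, in which the users transmit
once and without feedback, and our codes are not explicit.

Section~\ref{sec:model} gives the model and the encoder.
Section~\ref{sec:simo} describes the relay strategies and states the main
theorem for the single-input multiple-output (SIMO) channel.
Section~\ref{sec:siso} treats a single-antenna relay, with single-antenna
(SISO) or multi-antenna (MISO) users, and Section~\ref{sec:two} treats two
users. Section~\ref{sec:disc} draws consequences and compares with
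\eqref{eq:old}. Section~\ref{sec:conc} concludes. The proof of the main theorem
is in the appendix.

\subsection{Notation}

Logarithms are to base 2, and $\gamma(s)=\frac12\log(1+s)$. A prime denotes
transposition, $\|\cdot\|$ is the Euclidean or Frobenius norm, and
$\lfloor\cdot\rceil$ is entrywise rounding. We write $[L]=\{1,\dots,L\}$ and
$f(S)=\sum_{i\in S}f_i$. A subscript $S$ selects the users in $S$, and a
subscript $-\ell$ selects all users except $\ell$. Differential entropy is
$h(\cdot)$. A sequence is \emph{negligible} if it is $O(2^{-cn})$ for some
$c>0$. Finally,
\[
 \Delta(c)=\{R\in\R^L:\ R_i\ge0,\ R([L])\le\max\{c,0\}\}.
\]

\section{System Model}\label{sec:model}

There are $L\ge2$ single-antenna users and a relay with $\eta$ antennas. The
matrix $H=(h_1,\dots,h_L)\in\R^{\eta\times L}$ has nonzero columns and rank
$r$, and is known to all nodes. Each of the $L$ phases has $n$ channel uses. In
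the first phase user $i$ maps its message $W_i$ to a row $X_i\in\R^n$ with
$\|X_i\|^2\le nP$, and the relay receives
\[
 Y=HX+Z.
\]
In each later phase the relay sends a matrix $X_{\mathrm{r}}\in\R^{\eta\times n}$
with $\|X_{\mathrm{r}}\|^2\le nP$, and user $\ell$ receives
$h_\ell'X_{\mathrm{r}}+Z_\ell$. All noise entries are independent standard
Gaussian variables. The nodes may randomize privately. At the end every user
estimates $W=(W_1,\dots,W_L)$. As in \cite{RSEJ}, rates are normalized by $n$.

The weak secrecy capacity region $\Cw$ is the closure of the rate tuples for
which, with independent uniform messages, the error probability and
$\frac1nI(W;Y)$ tend to zero. The semantic secrecy capacity region $\Cs$ is
defined with two stronger requirements. The maximal error probability over all
message tuples tends to zero, and so does the maximum of $I(W;Y)$ over all
joint distributions of $W$. Clearly $\Cs\subseteq\Cw$, and both regions are
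closed under lowering rates.

\subsection{The Partition Rate}

Let $x\in\R^L$ have independent entries $x_i\sim\mathcal N(0,P_i)$ with
$0<P_i\le P$, and let $y=Hx+z$ with $z\sim\mathcal N(0,I)$. Put
$C(S)=I(x_S;y\mid x_{S^c})$. Unless stated otherwise $P_i=P$, so that
\[
 C(S)=\tfrac12\log\det(I+PH_SH_S').
\]
We write $C_\ell=\gamma(P\|h_\ell\|^2)$. For a partition
$\B=\{B_1,\dots,B_k\}$ of $[L]$ into $k\ge2$ nonempty blocks, define
\begin{equation}\label{eq:Gamma}
 \Gamma(\B)=\frac1{k-1}\sum_{j=1}^kC(B_j^c)-C([L]),
 \qquad \Gamma=\min_\B\Gamma(\B).
\end{equation}
Since $I(x_B;y)=C([L])-C(B^c)$, we also have
\begin{equation}\label{eq:Gamma2}
 (k-1)\Gamma(\B)=\sum_{j=1}^k h(x_{B_j}\mid y)-h(x\mid y).
\end{equation}
Taking $\B=\{\{\ell\},[L]\setminus\{\ell\}\}$ gives
\begin{equation}\label{eq:cut}
 0\le\Gamma\le I(x_\ell;x_{-\ell}\mid y)\le I(x_\ell;y\mid x_{-\ell})\le C_\ell .
\end{equation}
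Call $f\in\R^L$ \emph{feasible} if $f(S)\ge h(x_S\mid x_{S^c},y)$ for every
nonempty proper subset $S$ of $[L]$. The following lemma is due to Chan and
Zheng \cite{CZ}. The appendix includes a proof for our setting.

\begin{lemma}\label{lem:lp}
The minimum of $f([L])$ over all feasible $f$ equals $h(x\mid y)-\Gamma$.
\end{lemma}

We denote a minimizer by $f^*$.

\subsection{Encoding}

The code is derived from an auxiliary experiment with parameters $f\in\R^L$ and
$R_1,\dots,R_L>0$. Let $X$ consist of $n$ independent columns distributed as
$x$, and put $U=\lfloor nX\rceil$. By Bertrand's postulate we can choose primes
\[
 p_i\in[\,n^n2^{nf_i},\,2n^n2^{nf_i}\,],\qquad q_i\in[\,2^{nR_i},\,2^{nR_i+1}\,].
\]
Let $\phi_i:\Z^n\to\Z_{p_i}$ and $\psi_i:\Z^n\to\Z_{q_i}$ be uniformly random
group homomorphisms. They are all independent, except that the $\phi_i$
coincide in strategy (C) below. Two distinct integer vectors whose difference
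is polynomially bounded in $n$ collide with probability $1/p_i$ under $\phi_i$
and $1/q_i$ under $\psi_i$, once $n$ is large. Define
\[
 F_i=\phi_i(U_i),\qquad W_i=\psi_i(U_i).
\]
In the experiment, all nodes are given $F=(F_1,\dots,F_L)$ and a common random
variable $\Theta$. The latter is independent of $(X,Z)$ and includes the hash
functions.

In the actual code, $\Theta$ and $F$ are public constants, and user $i$ draws
$X_i$ from its conditional law given $F_i$ and $W_i$. The next lemma justifies
this step.

\begin{lemma}\label{lem:sec}
Suppose that the auxiliary experiment has the following properties.
\begin{enumerate}
\item[(i)] For each $\ell$, a function of $(U_\ell,F,Y,\phi)$ equals $U$ except
with negligible probability.
\item[(ii)] From $(Y,F,\Theta)$ the relay forms messages for the users. Each
user $\ell$ recovers $W$ from its message and $(X_\ell,F,\Theta)$ except with
negligible probability.
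\item[(iii)] $f([L])+R([L])<h(x\mid y)$.
\end{enumerate}
Let $0<\alpha<1$. If the broadcast phases can deliver $\alpha$ times the rates
of the relay's messages with vanishing maximal error probability, then
$\alpha R\in\Cs$.
\end{lemma}

\section{SIMO Multi-Way Relay Channel}\label{sec:simo}

\subsection{Channel Model of the Broadcast Phases}

We say that the broadcast phases \emph{support} given rates if all strictly
smaller rates can be delivered with vanishing maximal error probability. We use
three consequences of the coding theorem for the scalar Gaussian channel.

First, time division with a matched beam for each user supports private rates
$\rho_1,\dots,\rho_L$ whenever
\begin{equation}\label{eq:tdma}
 \sum_{\ell=1}^L\rho_\ell/C_\ell\le L-1 .
\end{equation}
Second, for $\eta=1$ the common rate $(L-1)\min_\ell C_\ell$ is supported.
Third, suppose that any $L-1$ columns of $H$ are linearly independent. Divide
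the broadcast time into $L$ equal slots. In slot $j$, serve all users except
$j$ by zero forcing with power $P/(L-1)^2$ each. For fixed $H$ and
$P\to\infty$, this supports
\begin{equation}\label{eq:zf}
 \rho_\ell=\frac{(L-1)^2}{2L}\log P-O(1),\qquad \ell\in[L].
\end{equation}

\subsection{Relay Strategy}

\emph{(M) Modulo forwarding.} This is the main strategy. Linear regression
gives
\begin{equation}\label{eq:reg}
 X_{-\ell}=G_\ell Y+v_\ell X_\ell+N_\ell ,
\end{equation}
where $N_\ell$ is independent of $(X_\ell,Y)$ and has independent columns with
covariance $\Sigma_\ell=\operatorname{Cov}(x_{-\ell}\mid x_\ell,y)$. Fix $D>0$.
Let $Q_\ell$ be independent noise with independent
$\mathcal N(0,D\Sigma_\ell)$ columns, and put
\[
 V^\ell=\lfloor n(G_\ell Y+Q_\ell)\rceil,\qquad
 J_\ell=\bigl(\phi_i(V^\ell_i),\psi_i(V^\ell_i)\bigr)_{i\ne\ell}.
\]
The relay conveys a sample of $J_\ell$ to user $\ell$ by rejection sampling.
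The noise $Q_\ell$ is what makes the required rate finite.

\emph{(C) Compute-and-forward.} Let $A\in\Z^{(L-1)\times L}$ have rows $a_m'$.
As in \cite{RSEJ}, the matrix $A_\ell$ obtained by appending the $\ell$-th unit
row must be nonsingular for every $\ell$. Let $\Lambda$ be an invertible
diagonal matrix of scaling factors, as in \cite{ZG}. The users round
$n\Lambda X$ in place of $nX$, and the relay decodes $AU$. With
$\Sigma=\operatorname{Cov}(x\mid y)$, the resulting sum rate is
\begin{equation}\label{eq:cf}
 \tfrac12\log\det(\Lambda\Sigma\Lambda)
 -\tfrac L2\log\max_m a_m'\Lambda\Sigma\Lambda a_m .
\end{equation}
Let $\GCF$ be the supremum of \eqref{eq:cf} over $A$, $\Lambda$ and the powers
$P_i$. For $\Lambda=\diag(P_i^{-1/2})$, expression \eqref{eq:cf} equals
$LR_{\mathrm{CF}}-C([L])$. This is the rate in \eqref{eq:old}, with the power
allocation considered in \cite{RSEJ}.

\emph{(Q) Quantization.} For $\eta=1$ the relay can convey to all users a
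sample of $\hat Y=Y+\hat Z$, where $\hat Z$ is independent standard Gaussian
noise. Let $\hat y$ be the corresponding scalar, and let $\hat\Gamma$ be
\eqref{eq:Gamma} with $\hat y$ in place of $y$.

\subsection{Decoding at the User Nodes}

Under (M), user $\ell$ computes
$F_i-\phi_i(V_i^\ell)=\phi_i(U_i-V_i^\ell)$ for $i\ne\ell$. By \eqref{eq:reg},
the difference $U_{-\ell}-V^\ell$ is close to
$n(v_\ell X_\ell+N_\ell-Q_\ell)$, and the user decodes it from these hash
values. It then outputs
\[
 W_i=\psi_i(U_i-V_i^\ell)+\psi_i(V_i^\ell).
\]
Thus the user does not have to decode the other users' codewords. Under (C) it
solves linear equations for the hash values $W_i$. Under (Q) it decodes all of
$U$.

\begin{proposition}\label{prop:rates}
Let $R$ have positive entries and satisfy one of the following conditions.
\begin{enumerate}
\item[(M)] $R([L])=\Gamma-\frac L2\log(1+D)$. The required private rates are
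$\rho_\ell=d_\ell+\frac{L-1}2\log\frac1D$, where
\[
 d_\ell=h(x_\ell\mid y)-g_\ell,\qquad
 g_\ell=f^*_\ell+\tfrac12\log(1+D)+R_\ell .
\]
\item[(C)] $R([L])$ equals \eqref{eq:cf}. The required private rates are
$\rho_\ell=R([L])-R_\ell$.
\item[(Q)] $\eta=1$ and $R([L])=\hat\Gamma-\frac12$, for any powers $P_i$. The
required common rate is $I(y;\hat y)$.
\end{enumerate}
If $0<\alpha\le1$ and the broadcast phases support $\alpha$ times the required
rates, then $\alpha R\in\Cs$.
\end{proposition}

\subsection{Secrecy Rate Region}

\begin{theorem}[Secrecy Capacity Region]\label{th:main}
Consider the channel of Section~\ref{sec:model} with any $L\ge2$, any
$\eta\ge1$, and any $H$ with nonzero columns and rank $r$.
\begin{enumerate}
\item[(a)] For every $P>0$,
\[
 \Delta\bigl(\max\{\Gamma-\tfrac L2,\ \GCF\}\bigr)\subseteq\Cs\subseteq\Cw
 \subseteq\Delta\bigl(\Gamma+\tfrac r2\bigr).
\]
\item[(b)] There are constants $c$ and $P_0$, depending only on $H$, such that
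for all $P\ge P_0$,
\[
 \Delta\bigl(\Gamma-cP^{-1/L^2}\bigr)\subseteq\Cs\subseteq\Cw
 \subseteq\Delta\bigl(\Gamma+cP^{-1}\log P\bigr).
\]
\end{enumerate}
\end{theorem}

By (a), the sum capacity is known within $(L+r)/2\le L$ bits, and the symmetric
capacity within one bit. By (b), the sum capacity is $\Gamma+o(1)$ for every
fixed $H$, and this rate can be divided among the users in any proportion. The
proof of the outer bounds uses no property of the broadcast channel, so they
remain valid for unlimited relay power.

\subsection{Power Allocation}

In \cite{RSEJ} the powers are found by a grid search, since lowering a power
can increase \eqref{eq:old}. In contrast, $\Gamma$ is nondecreasing in every
$P_i$, as Step~2 of Appendix~\ref{app:outer} shows. Strategy (M) reaches
$\Gamma-L/2$ with all users at full power.

\section{SISO and MISO Multi-Way Relay Channel}\label{sec:siso}

\subsection{SISO}

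For a single-antenna relay the gap in sum rate can be made independent of $L$.

\begin{theorem}\label{th:siso}
Let $\eta=1$. Order the users so that the numbers $s_i=Ph_i^2$ satisfy
$s_1\le\dots\le s_L$, and put
\[
 R^*=\min_{1\le m\le L-1}\frac1m\,\gamma(s_1+\dots+s_m).
\]
Then $\Delta(R^*-\frac32)\subseteq\Cs\subseteq\Cw\subseteq\Delta(R^*)$.
\end{theorem}

\begin{proof}
For the outer bound, apply \eqref{eq:simple} from the appendix with
$B_1=\{m+1,\dots,L\}$ and $m$ singleton blocks.

For the inner bound we use $\gamma(2s)\le\gamma(s)+\frac12$ throughout. If
$L=2$, then $\Gamma=\gamma(s_1)+\gamma(s_2)-\gamma(s_1+s_2)\ge R^*-\frac12$, and
Theorem~\ref{th:main}(a) applies.

Let $L\ge3$ and $R^*>\frac32$, and put $\bar R=R^*-\frac12$. For $m\le L-1$ we
have $\gamma(s([m])/2)\ge m\bar R$. Let $t_i=\min\{s_i/2,\lambda\}$. By
continuity we can choose $\lambda\in(0,s_{L-1}/2]$ such that
$\gamma(t([L-1]))=(L-1)\bar R$. We claim that
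\begin{equation}\label{eq:cap}
 \gamma(t([m]))\ge m\bar R,\qquad 0\le m\le L-1 .
\end{equation}
This is clear for $m\le m_0$, where $m_0$ counts the indices with
$s_i/2<\lambda$. On $m_0\le m\le L-1$ the difference of the two sides is
concave in $m$ and nonnegative at both ends. This proves the claim.

Use strategy (Q) with $P_ih_i^2=2t_i$, so that $t_i$ is the SNR of user $i$ in
$\hat y$. Given a partition, let $B_1$ maximize $t(B_j)$. Then
\[
 (k-1)\hat\Gamma(\B)=\gamma(t(B_1^c))
 -\sum_{j\ge2}\bigl[\gamma(t([L]))-\gamma(t(B_j^c))\bigr].
\]
The first term is at least $(k-1)\bar R$ by \eqref{eq:cap}, since $B_1^c$ has
at least $k-1$ elements. Each bracket is at most $\frac12$, since
$t(B_j^c)\ge t([L])/2$. Hence
$\hat\Gamma-\frac12\ge\bar R-1=R^*-\frac32$. Finally, $t_L=t_{L-1}$ gives
$t([L])\le2t([L-1])$, and so
\[
 I(y;\hat y)=\gamma(t([L]))+\tfrac12\le(L-1)\bar R+1\le(L-1)R^*\le(L-1)C_1 .
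\]
This common rate is supported, and Proposition~\ref{prop:rates} applies.
\end{proof}

\subsection{MISO}

\begin{corollary}
Let the relay have one antenna, and let user $i$ have several antennas, a
nonzero channel vector $h_i$ and total power $P$. Then
Theorems~\ref{th:main} and~\ref{th:siso} hold with the scalar gains $\|h_i\|$.
\end{corollary}

\begin{proof}
The words that user $i$ can produce at the relay are exactly those of energy at
most $nP\|h_i\|^2$. In the broadcast phases, the projection of its received
signal on $h_i$ is a sufficient statistic. The two channels are therefore
equivalent.
\end{proof}

\section{2-User Case: Two-Way Relay Channel}\label{sec:two}

Let $L=2$ and $s_i=P\|h_i\|^2$, and let $\theta$ be the angle between $h_1$ and
$h_2$. Then
\[
 \Gamma=\frac12\log\frac{(1+s_1)(1+s_2)}{1+s_1+s_2+s_1s_2\sin^2\theta}.
\]
If the columns are not parallel, Theorem~\ref{th:main}(b) shows that the sum
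capacity tends to the finite limit $-\log|\sin\theta|$ as $P\to\infty$.

If $h_2=\beta h_1$, take $A=(1,1)$ and $\Lambda=\|h_1\|\diag(1,\beta)$. The
entries of $\Lambda x$ have variances $s_1$ and $s_2$, and $y$ is equivalent to
their sum in unit noise. With $s=s_1+s_2$ we obtain
$\det(\Lambda\Sigma\Lambda)=s_1s_2/(1+s)$ and
$a_1'\Lambda\Sigma\Lambda a_1=s/(1+s)$. Hence
\begin{equation}\label{eq:two}
 \GCF\ge\frac12\log\frac{s_1s_2(1+s)}{s^2}
 \ge\Gamma-\gamma(1/s_1)-\gamma(1/s_2).
\end{equation}
For a single-antenna relay, one message and weak secrecy, the high-SNR
optimality of scaled compute-and-forward is due to Ren et al.\ \cite{RGWG}. We
need \eqref{eq:two} to complete the proof of Theorem~\ref{th:main}(b).

\section{Discussion}\label{sec:disc}

Let $C_\Sigma$ be the largest sum rate in $\Cs$ or in $\Cw$. The statements
below hold for both choices.

\begin{corollary}\label{cor:dof}
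For fixed $H$,
\[
 \lim_{P\to\infty}\frac{C_\Sigma}{\frac12\log P}
 =\min_\B\frac1{k-1}\sum_{j=1}^k\rank H_{B_j^c}-r .
\]
Suppose that any $\min\{\eta,L\}$ columns of $H$ are linearly independent. Then
the limit is $\eta/(L-1)$ for $\eta\le L-1$, and $0$ for $\eta\ge L$. If
moreover $\eta\le L-2$, then
\[
 C_\Sigma=\frac{\eta\log P+\sum_{\ell}\log\det(H_{-\ell}H_{-\ell}')}{2(L-1)}
 -\frac12\log\det(HH')+o(1).
\]
\end{corollary}

\begin{proof}
The first formula follows from $C(S)=\frac12\rank(H_S)\log P+O(1)$. For
$\eta\ge L$ every partition has value zero. For $\eta\le L-1$ the value of a
partition is
\[
 \frac1{k-1}\Bigl(\eta-\sum_j\max\{0,\,|B_j|-(L-\eta)\}\Bigr).
\]
If no block has more than $L-\eta$ elements, this is $\eta/(k-1)$. Otherwise
the sum is at most $\eta-k+1$, and the value is at least $1$. Thus the
partition into singletons is a minimizer, and it is the only one if
$\eta\le L-2$. Expanding its rate $\Gamma(\B)$ gives the last formula.
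\end{proof}

Two examples show how far \eqref{eq:old} can be from capacity. First let
$L\ge3$ and $H=(1,\dots,1)$, with equal powers. At least one row $a'$ of $A$ is
not constant, and for this row
\[
 a'(I+PH'H)^{-1}a\ge\frac1L\sum_{i<j}(a_i-a_j)^2\ge\frac{L-1}L .
\]
Hence $LR_{\mathrm{CF}}\le\frac L2\log\frac L{L-1}\le1$, and \eqref{eq:old} is
zero whenever $LP\ge3$. By Corollary~\ref{cor:dof}, the sum capacity is
\[
 \frac{\log P+L\log(L-1)}{2(L-1)}-\frac12\log L+o(1).
\]

The second example shows that power allocation does not remove the loss in
general. Let $P=1$, $m\ge1$ and
\[
 H=\begin{pmatrix}m^4&m^4&0\\0&m&m\end{pmatrix}.
\]
Up to bounded terms, $C(\{1\})$ and $C(\{2\})$ equal $4\log m$, $C(\{3\})$
equals $\log m$, and $C(S)$ equals $5\log m$ for $|S|\ge2$. Thus
$C_\Sigma=\log m+O(1)$.

Now fix any powers $P_i\le1$. By \eqref{eq:cffeas} in the appendix,
$R_{\mathrm{CF}}\le C(\{3\})\le\gamma(m^2)$ and
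$3R_{\mathrm{CF}}-C([3])\le\Gamma$ at these powers. A positive rate in
\eqref{eq:old} requires $C([3])<3\gamma(m^2)$. This forces
$m^8P_2<(1+m^2)^3\le8m^6$. The partition $\{\{1,2\},\{3\}\}$ then bounds the
sum rate by
\[
 C(\{3\})-I(x_3;y)\le\gamma(m^2P_3)-\gamma\Bigl(\frac{m^2P_3}{1+m^2P_2}\Bigr)
 \le\gamma(m^2P_2)\le\log3 .
\]
The optimized rate \eqref{eq:old} thus stays bounded while the capacity grows
without bound.

\subsection{Achievability of Positive Secrecy Rates}

In the simulations of \cite{RSEJ}, many channel realizations yield rate zero.
The next result shows that the capacity is positive for almost every $H$.

\begin{corollary}
Join users $i\ne j$ by an edge if $h_i'h_j\ne0$. If this graph is connected,
then for every $P>0$ the region $\Cs$ contains a tuple with positive entries.
Otherwise $\Cw=\{0\}$.
\end{corollary}

\begin{proof}
By \eqref{eq:Gamma2}, $\Gamma(\B)=0$ exactly when
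$\Sigma^{-1}=I/P+H'H$ is block diagonal along $\B$. A connected graph therefore
gives $\Gamma>0$. Use strategy (M) with $\frac L2\log(1+D)<\Gamma$, and choose
$\alpha$ so small that the rates $\alpha\rho_\ell$ satisfy \eqref{eq:tdma}.

If the graph is disconnected, some nonempty proper set $B$ has $H_B$ and
$H_{B^c}$ with orthogonal column spaces. The first phase then splits into two
independent channels, and the bound \eqref{eq:Psi} for $\{B,B^c\}$ is zero.
\end{proof}

\section{Conclusion}\label{sec:conc}

The partition rate $\Gamma$ describes the secrecy capacity region of the
multi-way untrusted relay channel within $L$ bits of sum rate, and up to a
vanishing error for each fixed channel at high SNR. To this accuracy, semantic
secrecy costs nothing compared with weak secrecy, and additional relay power
brings no gain. We have not determined the exact capacity at finite SNR, and we
have not studied protocols with several rounds.

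\appendix

\subsection{Proof of Lemma~\ref{lem:lp}}

Let $f$ be feasible. Summing the constraints for $S=B_1^c,\dots,B_k^c$ and
using \eqref{eq:Gamma2} gives $f([L])\ge h(x\mid y)-\Gamma(\B)$.

Conversely, put $u(S)=h(x_S\mid y)-\Gamma$. Maximize $f([L])$ subject to
$f(S)\le u(S)$ for all nonempty $S\subseteq[L]$. At a maximizer every index
lies in a tight set. By submodularity, the union of two intersecting tight sets
is tight. The maximal tight sets thus form a partition, possibly with one
block. By \eqref{eq:Gamma2}, $f([L])=\sum_ju(B_j)\ge u([L])$, so equality
holds. For a nonempty proper $S$ we conclude that
\[
 f(S)=f([L])-f(S^c)\ge u([L])-u(S^c)=h(x_S\mid x_{S^c},y). \qquad\qed
\]

\subsection{Proof of Lemma~\ref{lem:sec}}

The actual phases will have length about $n/\alpha$, with the users silent
after the first $n$ symbols. The energy budget is then $nP/\alpha$, which the
Gaussian rows exceed with negligible probability. We treat the relay's messages
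as delivered without error. The broadcast code adds only a vanishing term to
the maximal error probability and does not affect $Y$.

\emph{Step 1: $W$ is nearly uniform and independent of $(\Theta,F,Y)$.} We
adapt the proof of the leftover hash lemma \cite{BBCM}. Fix $\delta>0$ smaller
than the slack in (iii). Let $\mathcal G$ be the event that the $L$ functions
in (i) are correct, that the energy budgets are met, and that the conditional
density satisfies $p(X\mid Y)\le2^{-n(h(x\mid y)-\delta)}$. The complement of
$\mathcal G$ has negligible probability, and $\mathcal G$ does not depend on
$\psi$. Fix $Y$ and $\phi$. A rounding cell has volume $n^{-nL}$, so
\[
 m(u):=\Pr(U=u,\mathcal G\mid Y,\phi)\le m_*:=n^{-nL}2^{-n(h(x\mid y)-\delta)} .
\]
Let $u\ne\tilde u$ have positive mass and the same value of $F$. By (i) they
differ in \emph{every} row. Their entries are $O(n^{3/2})$. Hence they give the
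same value of $W$ with probability $1/q$, where $q=\prod_iq_i$.

Let $m(a,w)$ be the total mass with $(F,W)=(a,w)$, and let
$m(a)=\sum_wm(a,w)$. Expanding the square gives
\[
 \E_\psi\sum_{a,w}\bigl(m(a,w)-m(a)/q\bigr)^2\le\sum_um(u)^2\le m_* .
\]
By the Cauchy--Schwarz inequality, the expected sum of the absolute values is
at most $(m_*\prod_ip_iq_i)^{1/2}$. This is negligible by (iii). Therefore the
total variation distance between $P_{\Theta FYW}$ and
$P_{\Theta FY}\times\mathrm{Unif}$ is negligible.

\emph{Step 2: Fixing the common information.} Given
$(\Theta,F,W)=(\vartheta,a,w)$, the rows $X_i$ are independent, and the law of
$X_i$ depends only on $(\vartheta,a_i,w_i)$. Each user can thus sample its own
row. It sends zero if the conditioning event has probability zero.

Let $b(\vartheta,a,w)\in[0,2]$ be the probability of a decoding error or an
energy violation, plus the total variation distance between the resulting law
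of $Y$ and $P_{Y\mid\vartheta,a}$. By (ii) and Step~1, the mean of $b$ is
negligible under $P_{\Theta FW}$, and hence also under
$P_{\Theta F}\times\mathrm{Unif}$. Fix $(\vartheta,a)$ for which the mean over
uniform $w$ is negligible. Replace words that violate the energy budget by
zero. This at most doubles $b$. We now have a valid code and a fixed reference
law for $Y$.

\emph{Step 3: From the average to every message tuple.} We use further
randomization at the encoders, in the spirit of \cite{Cai}. Permute each
$\Z_{q_i}$ uniformly and independently, and cut it into blocks of size $N=n^6$,
discarding the remainder. A new message is a block, and the encoder sends a
uniformly chosen element of it. The rates are asymptotically unchanged.

Fix a tuple of new messages, and let $\bar b$ be the average of $b$ over the
product of their blocks. Suppose first that the $LN$ block entries are
independent and uniform. Then $\E\bar b$ is negligible, and one entry changes
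$\bar b$ by at most $2/N$. McDiarmid's inequality gives
$\Pr(\bar b>2n^{-2})\le e^{-n^2/(2L)}$ for large $n$. The true law is obtained
by conditioning on no repetition within any block, an event of probability at
least $\frac12$. There are only $2^{O(n)}$ tuples. Hence some choice of
permutations has $\bar b\le2n^{-2}$ for all of them.

By convexity, every message tuple now has error probability at most $2n^{-2}$,
and its output law is within $2n^{-2}$ of the reference law. For any
distribution of $W$, the law $P_{WY}$ is therefore within
$\varepsilon=4n^{-2}$ of $P_WP_Y$. Two laws on a set of size $q$ at total
variation distance $\varepsilon$ differ in entropy by at most
$\varepsilon\log q+H_2(\varepsilon)$, where $H_2$ is the binary entropy. Apply
this to $P_{W\mid Y}$ and $P_W$, and use concavity. We obtain
$I(W;Y)\le\varepsilon\log q+H_2(\varepsilon)=O(1/n)$. \qed

\subsection{Proof of Proposition~\ref{prop:rates}}

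We need a decoding lemma of Slepian--Wolf type and a standard form of rejection
sampling (see, e.g., \cite{HJMR}).

\begin{lemma}\label{lem:dec}
Let $K$ be a positive definite matrix indexed by $S\subseteq[L]$. For
$T\subseteq S$, let $K_T^*$ be the conditional covariance of the coordinates in
$T$ given those in $S\setminus T$. Let $E\in\Z^{S\times n}$ and
$M,N\in\R^{S\times n}$ be random and jointly independent of the $\phi_i$.
Suppose that $N$ has independent $\mathcal N(0,K)$ columns, and that all
entries of $E/n-M-N$ are uniformly $O(1/n)$. If the $\phi_i$, $i\in S$, are
independent and
\[
 f(T)>\tfrac12\log\det(2\pi eK_T^*)\qquad\text{for all nonempty }T\subseteq S,
\]
then $E$ can be recovered from $M$ and $(\phi_i(E_i))_{i\in S}$ except with
negligible probability.
\end{lemma}

\begin{proof}
Fix a small $\delta>0$. Call an integer matrix $\tilde E$ a candidate if
$\zeta=\tilde E/n-M$ satisfies $\zeta\zeta'\preceq n(1+\delta)K$. By Chernoff
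bounds for the entries of $NN'$, the matrix $E$ is a candidate except with
negligible probability. The decoder looks for a unique candidate with the given
hash values.

Fix $T$, and let $G$ be the regression matrix of the coordinates in $T$ on
those in $S\setminus T$. Every candidate satisfies
\[
 \|(K_T^*)^{-1/2}(\zeta_T-G\zeta_{S\setminus T})\|^2\le n|T|(1+\delta).
\]
For candidates that agree with $E$ outside $T$, the point $\tilde E_T/n$ thus
lies in one fixed ellipsoid. The cubes of side $1/n$ around these points are
disjoint and have vanishing diameter. They lie in the ellipsoid with $2\delta$
in place of $\delta$. A ball of radius $\sqrt{ma}$ in $\R^m$ has volume at most
$(2\pi ea)^{m/2}$, so the number of these candidates is at most
\[
 n^{n|T|}\det\bigl(2\pi e(1+2\delta)K_T^*\bigr)^{n/2}.
\]
Two candidates differ by $O(n^{3/2})$ in each entry. A candidate that differs
from $E$ in exactly the rows $T$ therefore has the same hash values with
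probability $\prod_{i\in T}p_i^{-1}\le n^{-n|T|}2^{-nf(T)}$. A union bound
finishes the proof.
\end{proof}

\begin{lemma}\label{lem:sim}
Let $J$ have conditional density $\lambda(j\mid Y)$ with respect to a
probability measure $\mu$, and let
$\varepsilon=\Pr(\lambda(J\mid Y)>2^{n\rho})$ with $\rho>0$. Using common
randomness and a message of rate $\rho+o(1)$, the relay can make a user produce
a sample whose conditional law given $Y$ is within average total variation
distance $2\varepsilon+e^{-n}$ of that of $J$. The density may also depend on
the hash functions.
\end{lemma}

\begin{proof}
Share $\lceil n2^{n\rho}\rceil$ independent samples from $\mu$. The relay
accepts a sample $j$ with probability $2^{-n\rho}\lambda(j\mid Y)$ if this
number is at most one, and rejects it otherwise. It sends the index of the
first accepted sample. Let
$\varepsilon_Y=\Pr(\lambda(J\mid Y)>2^{n\rho}\mid Y)$. An accepted sample has
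the law of $J$ conditioned on an event of probability $1-\varepsilon_Y$. No
sample is accepted with probability at most
$e^{-n(1-\varepsilon_Y)}\le\varepsilon_Y+e^{-n}$. Now average over $Y$.
\end{proof}

For each strategy we name a vector $f^0$ with
$f^0([L])+R([L])\le h(x\mid y)$. We run the experiment with
$f_i=f_i^0+\epsilon$ and message rates $R_i-2\epsilon$, so that (iii) of
Lemma~\ref{lem:sec} holds. We then verify (i) and (ii) with relay rates that
exceed the required ones by at most $\epsilon$. The required rates are
positive, so Lemma~\ref{lem:sec} applies with any $\tilde\alpha<\alpha$ once
$\epsilon$ is small. Letting $\epsilon\to0$ and $\tilde\alpha\to\alpha$ proves
the proposition.

\emph{Strategy (M).} Take $f_i^0=f_i^*+\frac12\log(1+D)$, so that $g=f^0+R$. By
Lemma~\ref{lem:lp} and the value of $R([L])$,
\begin{equation}\label{eq:base}
 g([L])=h(x\mid y),\qquad
 g(S)\ge h(x_S\mid x_{S^c},y)\quad\text{for all nonempty }S .
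\end{equation}
In particular,
\begin{equation}\label{eq:d}
 d_\ell=g([L]\setminus\{\ell\})-h(x_{-\ell}\mid x_\ell,y)
 \ge\tfrac{L-1}2\log(1+D),
\end{equation}
which shows that $\rho_\ell>0$.

Let $S=[L]\setminus\{\ell\}$. For $K=\beta\Sigma_\ell$, the threshold in
Lemma~\ref{lem:dec} is $h(x_T\mid x_{T^c},y)+\frac{|T|}2\log\beta$. The lemma
therefore applies whenever $0<\beta\le1+D$. We use it three times:
\[
\begin{array}{llll}
 1) & E=U_{-\ell}, & M=G_\ell Y+v_\ell U_\ell/n, & N=N_\ell;\\
 2) & E=U_{-\ell}-V^\ell, & M=v_\ell X_\ell, & N=N_\ell-Q_\ell;\\
 3) & E=V^\ell, & M=G_\ell Y, & N=Q_\ell .
\end{array}
\]
The first gives (i). The second shows that user $\ell$ recovers $W$ from
$J_\ell$. The third shows that $V^\ell$ can be recovered from $J_\ell$, $Y$ and
the hash functions, with some negligible error probability $\varepsilon$.

It remains to bound the rate. Write $V=V^\ell$ and $J=J_\ell$, and condition on
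the hash functions. With respect to the uniform law on
$\prod_{i\ne\ell}(\Z_{p_i}\times\Z_{q_i})$, the density of $J$ is
\[
 \lambda(J\mid Y)=\Bigl(\prod_{i\ne\ell}p_iq_i\Bigr)\frac{P(V\mid Y)}{P(V\mid J,Y)} .
\]
By Markov's inequality, the decoder in 3) outputs a value of conditional
probability at least $\frac12$, except with probability $2\varepsilon$. Hence
$P(V\mid J,Y)\ge\frac12$ except with probability $3\varepsilon$.

The number $P(V\mid Y)$ is the Gaussian mass of a cube of side $1/n$ that
contains $Q_\ell$. The diameter of this cube tends to zero, and
$\|(D\Sigma_\ell)^{-1/2}Q_\ell\|^2/n$ concentrates exponentially at $L-1$. For
every $\delta>0$, except with negligible probability, we thus have
\[
 P(V\mid Y)\le n^{-n(L-1)}\,
 2^{-n\left(h(x_{-\ell}\mid x_\ell,y)+\frac{L-1}2\log D-\delta\right)} .
\]
Together with \eqref{eq:d} this gives $\lambda(J\mid Y)\le2^{n\rho_\ell}$ for
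$\delta<\epsilon$ and large $n$, except with negligible probability. Apply
Lemma~\ref{lem:sim}. Both $J$ and its simulation are conditionally independent
of $X$ given $Y$ and the hash functions. The error probability of user $\ell$
therefore changes by a negligible amount, and (ii) holds.

\emph{Strategy (C).} We run the experiment on $\Lambda X$ with the channel
$H\Lambda^{-1}$. This changes neither $Y$, nor $\Gamma$, nor the transmitted
signals, so we may assume $\Lambda=I$. Take all $f_i^0$ equal to
\[
 f_0=\max_m\tfrac12\log(2\pi e\,a_m'\Sigma a_m),
\]
and use a single function $\phi$ for all users. Then \eqref{eq:cf} equals
$h(x\mid y)-Lf_0$.

By linearity, $\phi(a_m'U)$ can be computed from $F$. Lemma~\ref{lem:dec} with
one row and $M=a_m'\E[X\mid Y]$ lets the relay recover $a_m'U$. Since $A_\ell$
is nonsingular, (i) follows. By Cramer's rule, $\det(A_\ell)U_i$ is an integer
combination of the rows of $AU$ plus an integer multiple of $U_\ell$. For each
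$i\ne\ell$, the relay sends user $\ell$ the value of $\psi_i$ at that
combination of rows. For large $n$ the number $\det A_\ell$ is invertible
modulo $q_i$, so the user obtains $W_i$. This is (ii), with rate at most
$R([L])-R_\ell$.

\emph{Strategy (Q).} Let $f^0$ be the minimizer in Lemma~\ref{lem:lp} for
$\hat y$. With $s=\sum_iP_ih_i^2$ we have
$h(x\mid\hat y)-h(x\mid y)=\gamma(s)-\gamma(s/2)\le\frac12$. Hence
$f^0([L])+R([L])\le h(x\mid y)$. The vector $f^0$ is also feasible for $y$.
Application 1) of Lemma~\ref{lem:dec} gives (i). The same application with the
regression on $(X_\ell,\hat Y)$ shows that every user can decode $U$ from
$\hat Y$. Finally, use Lemma~\ref{lem:sim} with $\mu$ equal to the law of
$\hat Y$. The log-density is a sum of $n$ independent, identically distributed
Gaussian quadratic forms with mean $I(y;\hat y)$. It exceeds
$n(I(y;\hat y)+\epsilon/2)$ with negligible probability, which gives (ii). \qed

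\subsection{Proof of the Inner Bounds in Theorem~\ref{th:main}}

The region $\Cs$ is closed, and closed under lowering rates. It suffices to
treat tuples with positive entries on the outer face of each simplex.

\emph{The broadcast load of (M).} Order the users so that
$C_1\le\dots\le C_L$. Put
$\iota_\ell=I(x_\ell;x_{\ell+1},\dots,x_L\mid y)$. Then $\iota_L=0$, and
$0\le\iota_\ell\le C_\ell$ by \eqref{eq:cut}. By \eqref{eq:base} and the chain
rule, for every $m\le L$,
\[
 \sum_{\ell\le m}d_\ell
 \le\sum_{\ell\le m}h(x_\ell\mid y)-h(x_{[m]}\mid x_{[m]^c},y)
 =\sum_{\ell\le m}\iota_\ell .
\]
The weights $1/C_\ell$ are positive and nonincreasing. Summation by parts gives
\begin{equation}\label{eq:tau}
 \sum_\ell\frac{d_\ell}{C_\ell}\le\tau:=\sum_\ell\frac{\iota_\ell}{C_\ell}\le L-1 .
\end{equation}
Moreover, \eqref{eq:base} and \eqref{eq:cut} give
$d_\ell\le I(x_\ell;x_{-\ell}\mid y)\le C_\ell$.

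\emph{Part (a).} For $D=1$ we have $\rho_\ell=d_\ell$. By \eqref{eq:tau} these
rates satisfy \eqref{eq:tdma}, and so $\Delta(\Gamma-L/2)\subseteq\Cs$.

For strategy (C), assume $\Lambda=I$ as before. Let $S$ be a nonempty proper
subset of $[L]$. The columns of $A$ in $S$ are linearly independent, because
$A_\ell$ is nonsingular for $\ell\notin S$. Some set $T$ of $|S|$ rows
therefore gives a minor of absolute value at least one. Consequently
\begin{equation}\label{eq:cffeas}
 h(x_S\mid x_{S^c},y)\le h\bigl((a_m'x)_{m\in T}\mid x_{S^c},y\bigr)\le|S|f_0 .
\end{equation}
Thus $f^0$ is feasible. By Lemma~\ref{lem:lp}, the rate \eqref{eq:cf} is at
most the value of $\Gamma$ at the chosen powers, and by \eqref{eq:cut} it is at
most every $C_\ell$. Hence
\[
 \sum_\ell\frac{R([L])-R_\ell}{C_\ell}\le\sum_\ell\frac{R([L])-R_\ell}{R([L])}=L-1 ,
\]
and $\Delta(\GCF)\subseteq\Cs$.

\emph{Part (b).} Take $D=P^{-1/L^2}$, so that the loss $\frac L2\log(1+D)$ is
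$O(P^{-1/L^2})$. Let $r_0$ be the number of columns whose deletion lowers the
rank of $H$. We have
\[
 \sum_\ell\iota_\ell
 =C([L])-\sum_\ell\bigl[C([L])-C([L]\setminus\{\ell\})\bigr]
 =\tfrac{r-r_0}2\log P+O(1).
\]
Since $C_\ell=\frac12\log P+O(1)$, it follows that $\tau\to r-r_0$. If $r=L$,
then $r_0=L$. Thus $r-r_0\le L-2$, unless $r=L-1$ and $r_0=0$. There are three
cases, and in each the estimates are uniform in $R$.

If $r-r_0\le L-2$, then by \eqref{eq:tau}
\[
 \sum_\ell\frac{\rho_\ell}{C_\ell}\le L-2+\frac{L-1}L+o(1),
\]
so \eqref{eq:tdma} holds for large $P$.

If $r=L-1$, $r_0=0$ and $L\ge3$, then any $L-1$ columns are linearly
independent. From $d_\ell\le C_\ell$ we get
$\rho_\ell\le(1+\frac{L-1}{L^2})\frac12\log P+O(1)$. Since
$1+\frac{L-1}{L^2}<\frac43\le\frac{(L-1)^2}L$, these rates are supported for
large $P$ by \eqref{eq:zf}.

In the remaining case $L=2$ and $r=1$. Here \eqref{eq:two} gives
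$\GCF\ge\Gamma-O(1/P)$, and part (a) applies. \qed

\subsection{Proof of the Outer Bounds in Theorem~\ref{th:main}}\label{app:outer}

Projecting $Y$ on the column space of $H$ loses no information, so we assume
$\eta=r$. Let $\sigma>0$ be the smallest singular value of $H$. Fix a partition
$\B$. Let $H^{(j)}$ be $H$ with the columns in $B_j$ set to zero, and put
$Y^{(j)}=H^{(j)}X+Z$.

\emph{Step 1: Reduction to the inputs.} This is the partition bound for secret
keys \cite{CN04,CZ}; see \cite{GK} for a general version. Let $O_i$ consist of
the message, the private randomness and the input of user $i$. The $O_i$ are
independent. The broadcast outputs are generated from $Y$ and independent
randomness, so Fano's inequality gives $H(W\mid O_{B_j},Y)=o(n)$. Therefore
\begin{align*}
 kH(W\mid Y)-o(n)&\le\sum_jI(W;O_{B_j}\mid Y)
 =\sum_j\bigl[I(O_{B_j};W,Y)-I(X_{B_j};Y)\bigr]\\
 &\le I(O;W,Y)-\sum_jI(X_{B_j};Y)\\
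 &=H(W\mid Y)+I(X;Y)-\sum_jI(X_{B_j};Y).
\end{align*}
The second inequality uses the independence of the $O_{B_j}$. Weak secrecy
gives $nR([L])\le H(W\mid Y)+o(n)$. Also
$I(X_{B_j};Y)=I(X;Y)-I(X;Y^{(j)})$. Hence
\begin{equation}\label{eq:Psi}
 nR([L])-o(n)\le\Psi(X):=\frac1{k-1}\sum_{j=1}^kI(X;Y^{(j)})-I(X;Y).
\end{equation}
Since $I(X;Y^{(j)})\le I(X;Y)$ for $j\ge2$, and
$I(X;Y^{(1)})\le nC(B_1^c)$, we obtain in particular
\begin{equation}\label{eq:simple}
 R([L])\le C(B_1^c)/(k-1).
\end{equation}

\emph{Step 2: Full power.} Add an independent white Gaussian row $N$ to $X_i$,
where, say, $i\in B_1$. Then $I(X;Y^{(1)})$ is unchanged. For $j\ge2$, the term
$I(X;Y^{(j)})$ grows by $I(N;Y^{(j)}+h_iN)$, while $I(X;Y)$ grows by
$I(N;Y+h_iN)$. The latter increase is no larger, because $Y$ is $Y^{(j)}$ plus
an independent term. So $\Psi$ does not decrease. Subtracting means does not
change $\Psi$. We may therefore assume that the rows of $X$ are independent and
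centered, with $\E[XX']=nPI$.

\emph{Step 3: A relative entropy inequality.} Let $X^*$ have independent
$\mathcal N(0,P)$ entries and be independent of everything else. For
$M\in\R^{r\times L}$ and $\nu>0$, let $\Xi(M,\nu)$ be the relative entropy of
$MX+\sqrt\nu Z$ with respect to $MX^*+\sqrt\nu Z$. Since $\E[XX']=nPI$,
\begin{equation}\label{eq:Xi}
 I(X;MX+\sqrt\nu Z)=\tfrac n2\log\det(I+PMM'/\nu)-\Xi(M,\nu).
\end{equation}
Write $\Xi_j=\Xi(H^{(j)},1)$. By \eqref{eq:Xi},
$0\le\Xi_j\le nC(B_j^c)\le nC([L])$.

The next lemma uses the projection method behind the subset sum inequalities of
\cite{ABBN,MB}. Here the covariance matrices need not be proportional, and the
noise is common to all terms.

\begin{lemma}\label{lem:xi}
Let $\nu\ge1$ and $kI+(k-1)PHH'\preceq\kappa(\nu I+PHH')$. Then
\[
 (k-1)^2\,\Xi(H,\nu)\le\kappa\sum_{j=1}^k\Xi_j .
\]
\end{lemma}

\begin{proof}
We work in nats. For $t>0$ put
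\[
 b_t=\sqrt{1-e^{-2t}},\qquad X(t)=e^{-t}X+b_tX^*,\qquad \xi(t)=X(t)-X^*/b_t .
\]
Given $M$ and $\nu$, let $K=\nu I+PMM'$, and let $p_t$ be the density of
$S_t=MX(t)+\sqrt\nu Z$. The laws of $K^{-1/2}S_t$ follow the
Ornstein--Uhlenbeck flow. The integrated de Bruijn identity \cite{Bar,JS} says
that, for a random vector with finite second moment, the relative entropy to
the standard Gaussian is the time integral of the relative Fisher information
along this flow. Thus
\[
 \Xi(M,\nu)=\int_0^\infty\E\bigl\|K^{-1/2}\bigl(K\nabla\ln p_t(S_t)+S_t\bigr)\bigr\|^2dt .
\]
Gaussian integration by parts gives
\[
 \E[MX^*/b_t\mid S_t]=-PMM'\nabla\ln p_t(S_t),\qquad
 \E[\sqrt\nu Z\mid S_t]=-\nu\nabla\ln p_t(S_t).
\]
Hence $K\nabla\ln p_t(S_t)+S_t=\E[M\xi(t)\mid S_t]$, and
\begin{equation}\label{eq:rep}
 \Xi(M,\nu)=\int_0^\infty\E\bigl\|K^{-1/2}\,\E[M\xi(t)\mid S_t]\bigr\|^2dt .
\end{equation}

Fix $t$. Let $S=HX(t)+Z+\sqrt{\nu-1}\,\tilde Z$, with $\tilde Z$ an independent
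copy of $Z$, and let $S^{(j)}=H^{(j)}X(t)+Z$. Put
\[
 w=\E[H\xi(t)\mid S],\quad w_j=\E[H^{(j)}\xi(t)\mid S^{(j)}],\quad
 K=\nu I+PHH',\quad K_j=I+PH^{(j)}H^{(j)\prime}.
\]
The difference $S-S^{(j)}$ is independent of the pair
$(H^{(j)}\xi(t),S^{(j)})$. Therefore
$\E[H^{(j)}\xi(t)\mid S]=\E[w_j\mid S]$. Since $\sum_jH^{(j)}=(k-1)H$, it
follows that
\[
 (k-1)w=\E\Bigl[\sum_jw_j\Bigm|S\Bigr].
\]
By hypothesis, $\sum_jK_j=kI+(k-1)PHH'\preceq\kappa K$. Jensen's inequality
now gives
\[
 (k-1)^2\,\E\|K^{-1/2}w\|^2
 \le\kappa\,\E\Bigl\|\Bigl(\sum_jK_j\Bigr)^{-1/2}\sum_jw_j\Bigr\|^2
 \le\kappa\sum_j\E\|K_j^{-1/2}w_j\|^2 .
\]
The last step holds columnwise, because
$v'K^{-1}v=\max_u(2u'v-u'Ku)$ is subadditive in the pair $(v,K)$. Integrate
over $t$ and use \eqref{eq:rep}.
\end{proof}

\emph{Step 4: Two choices of $\nu$.} First take $\nu=k/(k-1)\le2$ and
$\kappa=k-1$. Adding noise lowers the mutual information, so \eqref{eq:Xi} and
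Lemma~\ref{lem:xi} give
\[
 I(X;Y)\ge I(X;HX+\sqrt\nu Z)
 \ge nC([L])-\frac{nr}2\log\nu-\frac1{k-1}\sum_j\Xi_j .
\]
We also have $I(X;Y^{(j)})=nC(B_j^c)-\Xi_j$. The terms $\Xi_j$ cancel in
\eqref{eq:Psi}, which leaves $R([L])\le\Gamma(\B)+r/2$.

Next take $\nu=1$ and $\kappa=k-1+(1+P\sigma^2)^{-1}$. Then
\[
 \Psi(X)-n\Gamma(\B)=\Xi(H,1)-\frac1{k-1}\sum_j\Xi_j
 \le\frac{\sum_j\Xi_j}{(k-1)^2(1+P\sigma^2)}
 \le\frac{2nC([L])}{1+P\sigma^2}.
\]
For fixed $H$ the right side is $n\,O(P^{-1}\log P)$. Minimizing over $\B$
proves both outer bounds. \qed

\end{document}
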